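# Locked Backdoors in a Shared ReLU Layer: A Width-Independent Barrier to Repair via Input Noise, and the Flatness That Removes It

Claude

*Autonomous unpublished manuscript*

## Abstract

In personalized federated learning, clients share a feature extractor and keep private heads. Many defenses rely on further training, often sharpness-aware training, to remove a backdoor from the extractor without losing accuracy. We study whether any training rule can do this for one shared ReLU layer with linear heads. We assume that the tasks come from a fixed nondegenerate ReLU layer whose features every client uses, and that the bounded inputs contain $d$ independent random signs unrelated to the labels. For every sufficiently large width $w\le d$, we construct a backdoored extractor with zero clean loss. No continuous change of its weights removes the backdoor unless the clean population loss first rises to a positive constant independent of $w$ and $d$. This holds even if the defender knows the triggers and refits the heads freely. We then show that, at a fixed small loss tolerance, the largest relative sharpness-aware radius admitting such a locked model is $\Theta(1/w)$. The attacker must set the whole extractor once, the architecture stays fixed, and our constants are not of practical size.

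## 1 Introduction

Federated learning (FL) is exposed to backdoor attacks, in which a malicious participant makes the model obey a trigger while leaving its clean predictions intact (Gu et al., 2019; Bagdasaryan et al., 2020). Filtering at the server can fail, so many defenses also try to repair the model through benign training. They retrain a private head (Qin et al., 2023), unlearn a reconstructed trigger (Zhang et al., 2023), or favor flat solutions (Zhu et al., 2023).

Our starting point is *pFedSAM: Secure Federated Learning Against Backdoor Attacks via Personalized Sharpness-Aware Minimization*. That work combines private heads with sharpness-aware minimization (SAM) of the shared extractor, aiming for robustness to white-box attackers at no cost in accuracy. Its theorem concerns convergence without attackers, and its evidence for robustness is experimental. Two questions remain. *Can a backdoored extractor always be repaired while it stays accurate? And what does flatness contribute?*

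The theory of overparameterized networks suggests a positive answer to the first question. A wide network should have neurons to spare, and a clean model could be built in them while the rest keep predicting. We show that an attacker can leave no neuron to spare, even when the network is arbitrarily wider than the task requires. It makes each useful feature emit a noise term, and uses all remaining neurons to cancel that term. The cancellation is rigid, and it fails on triggered inputs.

All our results concern one shared ReLU layer of width $w$, linear heads and population losses. Our contributions are the following.

- **Every nondegenerate shared layer can be locked.** Suppose that each client uses every clean feature, that $w$ is large, and that the inputs contain $d\ge w$ independent noise signs. We construct a backdoored extractor with zero loss whose repair requires crossing a loss barrier independent of $w$ and $d$ (Theorem 1). The statement covers all continuous training paths.
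- **Flatness determines whether locks exist.** If the tasks use $k$ neurons, a small SAM loss at relative radius $k/w$ guarantees a low-loss repair path (Theorem 2). Under the assumptions of Theorem 1, radius $c/w$ does not, for some $c>0$. The order $1/w$ is therefore exact (Corollary 1).
- **Consequences for defenses.** The backdoor survives pFedSAM for as long as the SAM loss stays small and the steps stay within the SAM radius. It also survives continuous descent with small weight decay (Corollary 2).

## 2 Background and Related Works

### 2.1 Personalized Federated Learning

We use partial model-sharing, as in FedRep (Collins et al., 2021) and pFedSAM. There are $N$ benign clients. An input of client $i$ is $x=(u,z)$, where $u\sim\mu_i$ on $\mathbb R^p$ carries the task and $z$ is uniform on $\{\pm1\}^d$, independently of $u$. With $\sigma(t)=\max(t,0)$, the target of client $i$ is

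$$f_i(x)=\sum_{r=1}^k v_{ir}\,\sigma(\ell_r(u)),$$

where the affine functions $\ell_1,\dots,\ell_k$ form the clean shared layer.

The extractor is a matrix $\phi\in\mathbb R^{w\times(1+p+d)}$, whose rows $\phi_j$ we view as affine functions of $x$. A head is a vector $h\in\mathbb R^{w+1}$. The prediction, clean loss and SAM loss (Foret et al., 2021) are

$$f_{\phi,h}=h_0+\sum_{j=1}^w h_j\sigma(\phi_j),\qquad F_i(\phi,h)=\mathbb E_i|f_{\phi,h}-f_i|,\qquad F_i^\rho(\phi,h)=\max_{\|\Delta\|_F\le\rho}F_i(\phi+\Delta,h).$$

As in pFedSAM, only shared parameters are perturbed. Scaling $\phi$ up and the head weights down makes any fixed $\rho$ negligible (Dinh et al., 2017). We therefore measure flatness by the *relative radius* $\kappa=\rho/\|\phi\|_F$.

### 2.2 Persistence of Backdoors

Ye et al. (2023) attack private heads experimentally, and Zhang et al. (2022) lengthen the life of federated backdoors. Jia et al. (2021) entangle a watermark with the task so that removal damages accuracy. Our construction gives a provable form of that idea. Lachnit et al. (2026) show that model replacement overcomes client-side defenses, and bound the update needed to install a backdoor.

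On removal, Li et al. (2022) prove that clean fine-tuning works for strongly convex losses. Goldwasser et al. (2022) build threshold networks that persist because their gradients vanish. Our guarantee does not depend on the defender following gradients.

### 2.3 Loss Barriers

Trained networks are often joined by low-loss paths (Garipov et al., 2018), and Zhao et al. (2020) use such paths for backdoor repair. Freeman and Bruna (2017) prove that, with a norm penalty and fixed input dimension, barriers vanish as the width grows; see also Baturin (2026). In our construction both the norm and the noise dimension grow with the width.

The closest work is Kuditipudi et al. (2019). They connect dropout-stable networks by freeing neurons and reusing them, and the path in our Theorem 2 follows theirs. For each width, they also design a dataset with a two-neuron teacher whose global minimizers are disconnected. Theorem 1 instead treats every nondegenerate teacher and task distribution, given independent input noise. It bounds the barrier uniformly in the width and shows that the entire enclosed component is backdoored.

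## 3 Locking a Shared Feature Extractor

### 3.1 The Locking Algorithm

Call the indices $a\in[d]$ *points*, and put $b_a=(1+z_a)/2$. A *block* $B$ is a set of five points. A *packing* is a family of blocks in which any two share at most two points. With $S_B=\sum_{a\in B}b_a$, two neurons compute a quadratic exactly on clean inputs:

$$q_B:=\sum_{\{a,a'\}\subset B}b_ab_{a'}=2\sigma(S_B-\tfrac32)+2\sigma(S_B-\tfrac72).\tag{1}$$

Both sides equal $0,0,1,3,6,10$ at $S_B=0,\dots,5$.

For every even $n\ge4$, Appendix A constructs a *lock*. This is a packing of $\nu(n)$ blocks, with $\nu$ affine and increasing, together with coefficients $\gamma_B\neq0$ and a *root pair* $\{a,a'\}$ such that

$$\sum_B\gamma_Bq_B=b_ab_{a'}.\tag{2}$$

A *cell* $D$ is a subcube of $\{\pm1\}^d$. For each coordinate $a$ that $D$ fixes, let $\omega_{D,a}$ be whichever of $b_a$ and $1-b_a$ vanishes on $D$.

---

**Algorithm 1** Locking

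**Input:** $\ell_1,\dots,\ell_k$, a bound $M>|\ell_r|$ on all clients' supports, and a width $w\le d$.

1. Take the largest even $n$ with $e:=w-3k-2k\nu(n)\ge0$.
2. **For** $r=1,\dots,k$:
   - Place a lock on unused points. Let $\pi_r=b_a+b_{a'}$ for its root pair.
   - For each of its blocks, add the *lock neurons* $S_B-\frac32$ and $S_B-\frac72$.
   - Add the *anchor* $\ell_r+M(\pi_r-1)$.
   - Take the cell $\{\pi_r=2\}$ with orientation $o_D=-1$ and the cell $\{\pi_r=0\}$ with $o_D=+1$. If $r=1$, split the latter into $e+1$ cells of orientation $+1$, using $\lceil\log_2(e+1)\rceil$ unused points.
   - For each of these cells, add the *gate* $o_D\ell_r-M\sum_a\omega_{D,a}$.
3. **Output** the extractor $\phi^*$ with these $w$ rows, and the two triggers of Appendix A.3.

---

Checking the cases $\pi_r=0,1,2$ shows that the outputs of the anchor and gates of feature $r$ sum to

$$\sigma(\ell_r)+M\,\mathbf 1[\pi_r=2].\tag{3}$$

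Let the head $h_i^*$ have zero bias, weight $v_{ir}$ on these neurons, and weight $-2v_{ir}M\gamma_B$ on both neurons of each block $B$ of lock $r$. By (1) and (2), the lock cancels the last term of (3), so the network computes $f_i$.

Two effects prevent repair. First, the coefficients of a lock can only be rescaled together. Second, they cannot be scaled to zero, because (3) fails once $M$ drops below the range of $\ell_r$. The triggers exploit the failure of (1) at fractional inputs.

### 3.2 Properties of the Locked Extractor

We need two assumptions.

**Assumption 1** (Task inputs). *Each $\mu_i$ has bounded support and gives zero mass to every hyperplane.*

**Assumption 2** (Nondegeneracy). *Every $v_{ir}$ is nonzero. For each $i$, if affine functions $A_0,\dots,A_k$ of $u$ satisfy $A_0+\sum_r\mathbf 1[\ell_r>0]A_r=0$ almost surely under $\mu_i$, then all of them are zero.*

The second part holds if $\mu_i$ has positive density on an open convex set that is cut by each of the hyperplanes $\{\ell_r=0\}$, and these hyperplanes are distinct. Indeed, crossing the $r$-th hyperplane away from the others gives $A_r=0$.

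Fix a margin $\Lambda>0$ and a failure probability $\alpha\in(0,\frac12)$. A *trigger* overwrites some coordinates of $z$ with fixed values in $[-1,1]$. It never changes the true target.

**Definition 1** (Backdoor). *Given triggers $x\mapsto x^+$ and $x\mapsto x^-$, a model $(\phi,h)$ is backdoored for client $i$ if, for both choices of sign,*

$$\Pr\nolimits_i\big[\pm\operatorname{sign}(v_{i1})\,f_{\phi,h}(x^\pm)\ge\Lambda\big]\ge1-\alpha.$$

Thus the two triggers force the two possible signs of the prediction.

**Definition 2** (Locked extractor). *A continuous path $\phi(t)$, $t\in[0,1]$, is $\varepsilon$-accurate for client $i$ if $\inf_hF_i(\phi(t),h)<\varepsilon$ for all $t$. An extractor $\phi$ with $\inf_hF_i(\phi,h)<\varepsilon$ is $\varepsilon$-locked for client $i$ if some pair of triggers has the following property. For every $\varepsilon$-accurate path starting at $\phi$, every model $(\phi(1),h)$ with $F_i(\phi(1),h)<\varepsilon$ is backdoored for client $i$.*

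**Theorem 1** (Width-independent barrier). *Under Assumptions 1 and 2, there are $\varepsilon,C,w_0>0$, depending on the tasks, $\Lambda$ and $\alpha$ but not on $w$ or $d$, such that the following hold whenever $w_0\le w\le d$.*

1. *For every client, $F_i(\phi^*,h_i^*)=0$, $\ \|\phi^*\|_F^2+\|h_i^*\|^2\le Cw$, and $F_i^\rho(\phi^*,h_i^*)\le C\sqrt w\,\rho$ for all $\rho\ge0$.*
2. *The extractor $\phi^*$ is $\varepsilon$-locked for every client. One pair of triggers, each overwriting at most $C$ coordinates, serves all clients.*

If labels carry conditionally centered noise, the excess squared risk is $\mathbb E_i(f_{\phi,h}-f_i)^2\ge F_i^2$. Theorem 1 then gives a barrier of $\varepsilon^2$ for that risk.

The next result does not need Assumption 2.

**Theorem 2** (Flat models can be repaired). *Let $w\ge k$ and $0<\kappa\le1$. For any $(\phi,h_1,\dots,h_N)$, put $\mathcal S=\frac1N\sum_iF_i^{\kappa\|\phi\|_F}(\phi,h_i)$. There is a continuous path from this point to one where each client computes $f_i$ on all of $\mathbb R^{p+d}$, along which*

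$$\frac1N\sum_iF_i\le\Big(1+\frac{k}{\kappa w}\Big)\mathcal S.$$

**Corollary 1** (Critical radius). *In the setting of Theorem 1, fix a client $i$. Let $\kappa^*$ be the supremum of the $\kappa\in(0,1]$ for which some $\varepsilon$-locked $\phi$ has a head with $F_i^{\kappa\|\phi\|_F}(\phi,h)\le\varepsilon/3$. Then, for some $c>0$ independent of $w$ and $d$,*

$$c/w\le\kappa^*\le k/w.$$

This identifies a precise role for flatness: above the critical radius it guarantees enough spare capacity for repair. Theorem 2 does not assert that SAM finds the repair path. All proofs are in Appendix B.

## 4 Consequences for Defenses

**Corollary 2.** *In the setting of Theorem 1, the following hold.*

1. *Let $\phi^0$ be a positive multiple of $\phi^*$, and let any rule produce iterates $(\phi^t,h^t)$. Suppose that $\|\phi^{t+1}-\phi^t\|_F\le\rho$ for $t<T$, and $F_i^\rho(\phi^t,h^t)<\varepsilon$ for $t\le T$. Then $(\phi^T,h^T)$ is backdoored for client $i$.*
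2. *There is $c>0$, independent of $w$ and $d$, with the following property. If $\rho,\lambda\ge0$ and $\rho\sqrt w+\lambda w\le c$, then every continuous trajectory from $(\phi^*,h_1^*,\dots,h_N^*)$ that does not increase*
$$\frac1N\sum_i\big(F_i^\rho(\phi,h_i)+\lambda\|h_i\|^2\big)+\lambda\|\phi\|_F^2$$
*stays backdoored for every client.*

**Defenses covered.** Part 1 places no restriction on the number of rounds, the aggregation rule or the local objective. Whenever its two conditions hold, it applies to pFedSAM, to head retraining and to unlearning with known triggers. For any $\rho$, a large enough multiple of $\phi^*$ meets the loss condition at $t=0$.

**Defenses not covered.** A defender may add neurons, preprocess the noise coordinates, replace the extractor by a separately trained one, or accept a loss of $\varepsilon$. Our $\varepsilon$ is very small and $w_0$ is large.

**Installation.** The attacker must supply the initial extractor or replace the current one. Paths are reversible, so no $\varepsilon$-accurate path leads to $\phi^*$ from an accurate model without this backdoor.

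## 5 Conclusion

For a nondegenerate shared ReLU layer with enough input noise, private heads and overparameterization do not guarantee that a backdoor can be trained away at a small cost in accuracy. Flatness at relative radius $k/w$ guarantees that a repair path exists, and its dependence on $w$ is optimal. Deep extractors, widths beyond the noise dimension and practical constants remain open.

## A Construction Details

### A.1 Caps

**Lemma 1** (Cap). *There is a finite packing $\mathcal C$ whose polynomials $q_B$ are linearly independent and satisfy $\sum_{B\in\mathcal C}\gamma^{\mathcal C}_Bq_B=b_1b_2$, with every $\gamma_B^{\mathcal C}\ne0$.*

*Proof.* We use the polynomial design of Nisan and Wigderson (1994). On the points $\{1,\dots,5\}\times\mathbb F_{11}$, the graphs of the $1331$ polynomials of degree at most two form a packing. Their $q_B$ involve only $10\cdot11^2=1210$ monomials. Hence some $q_{B_0}$ is a linear combination of the others.

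On the points $\{1,\dots,7\}$, let $Y_j$ be the sum of $q_B$ over all blocks containing exactly $j$ of the points $1,2$. Counting each type of pair gives

$$20\,b_1b_2=2Y_2-3Y_1+12Y_0.$$

For each of these $21$ blocks $B$, take a copy of the first packing with $B_0=B$ and all other points new, and delete $B$ from it. Each remaining block contains at most two of the seven points, so the union of the copies is a packing. Its polynomials span $b_1b_2$. Let $\mathcal C$ be a minimal subfamily with this property. $\square$

A *cap on a pair* is a copy of $\mathcal C$ in which $1,2$ become that pair and all other points are new.

### A.2 Locks

For every even $n\ge4$, there is a simple cubic graph on $n$ vertices whose Laplacian gap exceeds an absolute positive constant. For large $n$, random cubic graphs have second adjacency eigenvalue at most $2\sqrt2+o(1)$ with high probability (Friedman, 2008). For the remaining $n$, any connected cubic graph works. We use this graph to enforce equalities, as in Papadimitriou and Yannakakis (1991).

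1. Give each vertex a block, its *hub*, with all hubs disjoint. Choose the root pair inside one hub.
2. In each hub, select three distinct pairs other than the root pair, one for each incident edge.
3. Give each edge a block, its *link*, consisting of its two selected pairs and one new point.
4. Put a cap on every pair inside a hub or link that is neither selected nor the root pair. Such a pair lies in exactly one hub or link, its *host*.

Set $\gamma=1$ on hubs, $\gamma=-1$ on links, and $\gamma=-\gamma_{\rm host}\gamma^{\mathcal C}$ on each cap. Every monomial except that of the root pair cancels, which proves (2).

The blocks form a packing of size $\nu(n)=5n/2+(19n-1)|\mathcal C|$. Each point lies in boundedly many blocks, and the $|\gamma_B|$ are bounded above and below by absolute positive constants.

Each point also lies in at least four blocks. Indeed, at least three of its four pairs within a block must be cancelled by other blocks, and these are distinct in a packing. A lock therefore uses at most $5\nu(n)/4$ points. Algorithm 1 uses at most $2k\nu(n)+e\le w\le d$ points in total.

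**Lemma 2** (Coefficients move together). *Let $t=(t_B)$ be real numbers indexed by a lock, and let $G$ be the Euclidean norm of the monomial coefficients of $\sum_Bt_Bq_B$. There is $m\in\mathbb R$ with $|m|+\|t-m\gamma\|\le CG$, where $C$ is absolute.*

*Proof.* A selected pair has coefficient $t_{\rm hub}+t_{\rm link}$. Thus the squared differences between adjacent hubs sum to at most $2G^2$. Let $m$ be the mean of the hub values. The Laplacian gap gives

$$\sum(t_{\rm hub}-m)^2+\sum(t_{\rm link}+m)^2\le CG^2.$$

The coefficient of the root pair is the value of its hub, so $|m|\le CG$.

A monomial containing a new point of a cap occurs only in that cap. By Lemma 1, the linear map from $t|_{\rm cap}$ to the coefficients of these monomials has kernel $\mathbb R\gamma^{\mathcal C}$. Hence $t|_{\rm cap}=\lambda_{\rm cap}\gamma^{\mathcal C}+\eta_{\rm cap}$ with $\sum\|\eta_{\rm cap}\|^2\le CG^2$.

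The capped pair has coefficient $t_{\rm host}+\lambda_{\rm cap}+O(\|\eta_{\rm cap}\|)$. Therefore $\sum(t_{\rm host}+\lambda_{\rm cap})^2\le CG^2$. Each host has at most eight caps, and the claim follows. $\square$

### A.3 Triggers

For real arguments $b$, define

$$Q(b)=\sum_{B\in\mathcal C}2\gamma_B^{\mathcal C}\big[\sigma(S_B-\tfrac32)+\sigma(S_B-\tfrac72)\big].$$

Fix a block $B_1\in\mathcal C$ and three of its points other than $1,2$. For uniform bits $b$, let $X(y)$ be the change in $Q$ when these three bits are overwritten by $y\in[0,1]^3$.

The mean $\Psi(y)=\mathbb EX(y)$ is a constant plus a finite combination of ReLUs in $y$, each with a direction in $\{0,1\}^3$. Only $B_1$ contains all three points. So all terms with direction $(1,1,1)$ have the same sign, and one of them has its kink on $y_1+y_2+y_3=3/2$. No other term cancels this kink. We can therefore fix $y$ with $\Psi:=\Psi(y)\ne0$.

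Let $X_1,X_2,\dots$ be independent copies of $X(y)$. By the law of large numbers, there is a constant $\Gamma$ such that for every client

$$\Pr\Big[\tfrac12|v_{i1}|\,\|\ell_1\|_\infty\operatorname{sign}(\Psi)\sum_{l=1}^\Gamma X_l\ge\Lambda+1+\|f_i\|_\infty\Big]\ge1-\frac\alpha2,\tag{4}$$

where the norms are those of $L^\infty(\mu_i)$.

One trigger performs this overwrite in $\Gamma$ caps of lock 1 hosted by distinct hubs. The other uses $\Gamma$ caps hosted by the links of a matching. Both choices exist when $w\ge w_0$, and in each case the caps have disjoint points. The first trigger is $x^+$ if $\Psi>0$, and $x^-$ otherwise.

## B Analysis of the Locked Extractor

### B.1 Notation

Fix a client and drop the index $i$. Constants $C,c>0$ may depend on the tasks, $M$ and $\Gamma$. They never depend on $w$, $d$, or the parameters $\tau,\delta,\varepsilon$ below. Since $e\le C$, there are boundedly many anchors and gates, and each cell has probability at least $c$. Identities on clean inputs hold almost surely.

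To a model $(\phi,h)$ we associate the affine functions $U_j=h_j\phi_j$, with norm $\|U\|^2=\sum_j\|U_j\|_2^2$. Here $\|\cdot\|_2$ is the $L^2$ norm on clean inputs. Put $s_j=\operatorname{sign}h_j^*$ and $\chi_j=\mathbf 1[\phi_j^*>0]$. Define

$$\mathcal T(U)=\sum_j\chi_jU_j,\qquad g=h_0+\mathcal T(U)-f,\qquad R_j(U)=s_j\sigma(s_jU_j)-\chi_jU_j.$$

Thus $g$ is the error when the activation patterns are frozen. If $s_jh_j\ge0$ for all $j$, then

$$f_{\phi,h}-f=g+\sum_jR_j(U).\tag{5}$$

Also $|R_j(U)-R_j(U')|\le|U_j-U_j'|$ pointwise.

For a real vector $\beta=(m_r,\beta_{D,a})$, define $U(\beta)$ on the neurons of feature $r$ by the following table, where $\theta\in\{\frac32,\frac72\}$.

| Neuron | $U_j(\beta)$ | $\chi_j$ |
|---|---|---|
| anchor | $v_r(\ell_r+m_r(\pi_r-1))$ | $\mathbf 1[\pi_r=2]+\mathbf 1[\pi_r=1,\ \ell_r>0]$ |
| gate $D$ | $v_r(o_D\ell_r-\sum_a\beta_{D,a}\omega_{D,a})$ | $\mathbf 1_D\,\mathbf 1[o_D\ell_r>0]$ |
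| lock neuron | $-2v_rm_r\gamma_B(S_B-\theta)$ | $\mathbf 1[S_B>\theta]$ |

The model $(\phi^*,h^*)$ corresponds to $\beta=(M,\dots,M)$. By (1), (2) and the table, for all $\beta,\beta'$,

$$\mathcal T(U(\beta))=f,\qquad\|\beta-\beta'\|_\infty\le C\|U(\beta)-U(\beta')\|.\tag{6}$$

Let $\ell_r^\pm=\operatorname{ess\,sup}(\pm\ell_r)$. Assumptions 1 and 2 imply that $\ell_r$ takes both signs with positive probability, so $\ell_r^\pm>0$. The threshold vector $\underline\beta$ has entries $\underline m_r=\max(\ell_r^+,\ell_r^-)$ and $\underline\beta_{D,a}=\ell_r^{o_D}$. Inequalities between vectors are entrywise.

### B.1.1 Useful Lemmas

**Lemma 3** (Comparison of norms). *There is a constant $C_0$ such that $\|g\|_2\le C_0\|g\|_1$ for all $U$ and $h_0$.*

*Proof.* The function $g$ is a polynomial of bounded degree in $z$. Its coefficients lie in the fixed finite-dimensional space of bounded functions $A_0+\sum_r\mathbf 1[\ell_r>0]A_r$. Expand $g$ in an orthonormal basis of that space, with coefficients $g_l(z)$.

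Bonami's inequality states that $\|P\|_4\le3^{\deg P/2}\|P\|_2$ for polynomials on the uniform cube (O'Donnell, 2014, Chapter 9). Hence $\|g\|_4\le C\sum_l\|g_l\|_4\le C\|g\|_2$. Now apply Hölder's inequality $\|g\|_2\le\|g\|_1^{1/3}\|g\|_4^{2/3}$. $\square$

**Lemma 4** (Rigidity). *For all $U$ and $h_0$, there is $\beta$ with $\|U-U(\beta)\|\le C\|g\|_2$.*

*Proof.* Write $G=\|g\|_2$ and $E=U-U(\beta)$. By (6), $g=h_0+\mathcal T(E)$ for every $\beta$.

*Step 1: anchors and gates.* For fixed $z$, we have $g=A_0+\sum_r\mathbf 1[\ell_r>0]A_r$ with all $A_r$ affine in $u$. Here $A_r=E_{\rm anchor}$ if $\pi_r=1$, and $A_r=o_DE_D$ if $z$ lies in the cell $D$ of feature $r$. Assumption 2 and equivalence of norms in finite dimension give $\|A_r\|_{L^2(\mu)}\le C\|g(\cdot,z)\|_{L^2(\mu)}$. Averaging over $z$,

$$\mathbb E\big[E_{\rm anchor}^2\mathbf 1[\pi_r=1]\big]\le CG^2,\qquad\mathbb E\big[E_D^2\mathbf 1_D\big]\le CG^2.$$

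Choose the $\beta_{D,a}$ so that $E_D$ involves no coordinate fixed by $D$. Choose $m_r$ so that $E_{\rm anchor}$ does not involve the second root bit. Each function is now independent of the corresponding event, so its norm is at most $CG$.

Let $g_B=\mathbf 1[S_B\ge2]E_{B,1}+\mathbf 1[S_B\ge4]E_{B,2}$ be the contribution of block $B$. Removing the boundedly many anchors and gates from $g$ leaves

$$\Big\|h_0+\sum_Bg_B\Big\|_2\le CG.\tag{7}$$

*Step 2: weights outside a block.* Let $1,\bar u_1,\dots,\bar u_p$ be an orthonormal basis of the affine functions of $u$. We expand in their products with the characters $z_I=\prod_{a\in I}z_a$. Call the $\bar u_l$ and the $z_a$ with $a\notin B$ the *outside variables* of $B$.

An outside variable $\xi$ contributes $\xi\psi$ to $g_B$, where $\psi=\lambda_1\mathbf 1[S_B\ge2]+\lambda_2\mathbf 1[S_B\ge4]$. Suppose that $\psi$ has degree at most three. Being symmetric, it is then a polynomial of degree at most three in $S_B$. Its forward difference vanishes at $0,2,4$, so it is constant, and $\lambda=0$. In general, therefore, the part of $\psi$ of degree at least four has norm at least $c\|\lambda\|$.

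A basis function $\xi z_I$ with $I\subset B$ and $|I|\ge4$ occurs in no other $g_{B'}$. Indeed, each basis function in $g_{B'}$ involves at most $|B\cap B'|+1\le3$ points of $B$. By (7) and Bessel's inequality, the outside weights of all blocks together have norm at most $CG$.

Let $\Pi$ be the projection orthogonal to the affine functions of $x$. A non-affine basis function in $g_B$ involves at most six points, at least one of them in $B$. It therefore occurs for boundedly many blocks. Cauchy–Schwarz gives

$$\|\Pi\mathcal T(E')\|_2\le C\|E'\|\quad\text{for every }E'\text{ supported on lock neurons}.\tag{8}$$

Let $E^{\rm in}$ and $g_B^{\rm in}$ result from deleting the outside weights. Then (7) and (8) give $\|\Pi\sum_Bg_B^{\rm in}\|_2\le CG$.

*Step 3: weights inside a block.* Suppose that $g_B^{\rm in}$ has degree at most two. It vanishes when $S_B\le1$, so it has the form $\sum t_{aa'}b_ab_{a'}$. Write $E^{\rm in}_{B,1}=e_0+\sum_ae_ab_a$.

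The inputs with $S_B=2$ give $t_{aa'}=e_0+e_a+e_{a'}$. Those with $S_B=3$ then give $e_a+e_{a'}+e_{a''}=-2e_0$ for every triple. All $e_a$ are therefore equal, and $g_B^{\rm in}=tq_B$ for some $t$. Each of the sets $\{S_B\in\{2,3\}\}$ and $\{S_B\in\{4,5\}\}$ affinely spans $\mathbb R^5$. By (1), it follows that $E_B^{\rm in}=2t(S_B-\frac32,S_B-\frac72)$.

In general, then, the distance of $E_B^{\rm in}$ from this line is at most $C$ times the norm of the part of $g_B^{\rm in}$ of degree at least three. These parts are orthogonal across the blocks of a packing. Hence there are $t_B$ with

$$\sum_B\big\|E_B^{\rm in}-2t_B(S_B-\tfrac32,S_B-\tfrac72)\big\|^2\le CG^2.$$

*Step 4: a common scale.* By (8), $\|\Pi\sum_Bt_Bq_B\|_2\le CG$. Since $\Pi(b_ab_{a'})=z_az_{a'}/4$, the monomial coefficients of this sum have norm at most $CG$. For each lock $r$, Lemma 2 gives $\tilde m_r$ with $|\tilde m_r|+\|t-\tilde m_r\gamma\|\le CG$ on that lock.

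Replace $m_r$ by $m_r-\tilde m_r/v_r$. This subtracts $\tilde m_r\gamma$ from $t$ and changes $E_{\rm anchor}$ by at most $CG$. Now $\|E\|\le CG$. $\square$

For $\tau,\delta>0$, let $\mathcal K$ be the set of models satisfying

$$s_jh_j\ge0\ \text{ for all }j,\qquad\|U-U(\beta)\|\le\delta\ \text{ for some }\beta\ge\underline\beta-\tau.$$

Let $\mathcal O$ be defined in the same way with strict inequalities. The set $\mathcal O$ is open. The set $\mathcal K$ is closed, because $\beta\mapsto U(\beta)$ is affine and injective. Both contain $(\phi^*,h^*)$.

**Lemma 5** (No accurate exit). *There are $\tau,\delta,\varepsilon_0>0$, independent of $w$ and $d$, with the following property. If $\varepsilon\le\varepsilon_0$, $(\phi,h)\in\mathcal K$ and $F(\phi,h)<\varepsilon$, then $(\phi,h)\in\mathcal O$. Moreover,*

$$\|g\|_2+\|U-U(\beta')\|\le C\varepsilon\quad\text{for some }\beta'>\underline\beta/2.\tag{9}$$

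*Proof.* We take $\tau\le1$ with $4\tau$ smaller than every entry of $\underline\beta$.

If $\beta>\underline\beta/2$ and $j$ is a lock neuron, then $|U_j(\beta)|\ge c$ on clean inputs, and $s_jU_j(\beta)>0$ exactly when $\chi_j=1$. Consequently,

$$R_j(U)=0\ \text{ unless }|U_j-U_j(\beta)|\ge c,\qquad|R_j(U)|\le C|U_j-U_j(\beta)|^2.\tag{10}$$

*Step 1: the frozen error is small.* Let $\beta$ witness membership in $\mathcal K$. Let $\mathcal E$ be the event that some $\ell_r$ is within $2\tau$ of $0$, $\ell_r^+$ or $-\ell_r^-$. Outside $\mathcal E$, every anchor and gate has $|U_j(\beta)|\ge c\tau$, again with $s_jU_j(\beta)>0$ exactly when $\chi_j=1$. A union bound over all neurons and Markov's inequality give

$$\Pr[\text{some }R_j(U)\ne0]\le\Pr[\mathcal E]+\frac C{\tau^2}\sum_j\|U_j-U_j(\beta)\|_2^2\le\Pr[\mathcal E]+\frac{C\delta^2}{\tau^2}.$$

By Assumption 1, $\Pr[\mathcal E]\to0$ as $\tau\to0$. Choose $\tau$, and then $\delta$, so that the right side is at most $1/(4C_0^2)$. Equation (5), Lemma 3 and Cauchy–Schwarz yield

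$$\|g\|_2\le C_0\|g\|_1\le C_0\varepsilon+\tfrac12\|g\|_2.$$

Thus $\|g\|_2\le2C_0\varepsilon$, and Lemma 4 gives $\beta'$ with $\|U-U(\beta')\|\le C\varepsilon$. By (6), $\|\beta'-\beta\|_\infty\le C(\delta+\varepsilon)$, which is at most $\tau$ for small $\delta$ and $\varepsilon_0$. So $\beta'\ge\underline\beta-2\tau>\underline\beta/2$, proving (9).

*Step 2: the parameters cannot shrink.* The remainders $R_j(U(\beta'))$ of the anchor and gates of feature $r$ sum to $v_rL_r$, where

$$L_r=\mathbf 1[\pi_r=0]\,\sigma(\ell_r-m_r')+\mathbf 1[\pi_r=2]\,\sigma(-\ell_r-m_r')+\sum_D\mathbf 1_{D^c}\,\sigma\Big(o_D\ell_r-\sum_a\beta'_{D,a}\omega_{D,a}\Big).$$

Put $L=\sum_rv_rL_r$. By (9) and (10), the lock remainders in (5) have total $L^1$ norm at most $C\varepsilon^2$. Replacing $U$ by $U(\beta')$ in the other remainders costs at most $C\varepsilon$. Hence $\|L\|_1\le C\varepsilon$.

We next separate the features. Since $\beta'>\underline\beta/2$, a gate is inactive whenever both root bits disagree with its cell. It follows that $L_r=0$ if $\ell_r>0$ and $\pi_r=2$, and also if $\ell_r\le0$ and $\pi_r=0$.

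Obtain $x'$ from $x$ by setting both root bits of feature $r$ to $\mathbf 1[\ell_r(u)>0]$. No other $L_{r'}$ depends on these bits, so $v_rL_r(x)=L(x)-L(x')$. The law of $x'$ has density at most $4$ relative to that of $x$. Therefore $\|L_r\|_1\le C\varepsilon$.

Suppose that some entry of $\beta'$, belonging to feature $r$, is at most its threshold minus $\tau$. If it is $\beta'_{D,a}$, consider the event that $a$ is the only violated coordinate of $D$. If it is $m_r'$, consider $\pi_r=0$ or $\pi_r=2$, according as $\underline m_r$ equals $\ell_r^+$ or $\ell_r^-$. These events are independent of $u$ and have probability at least $c$. In either case,

$$\|L_r\|_1\ge c\min_\pm\mathbb E\,\sigma(\pm\ell_r-\ell_r^\pm+\tau)>0.$$

The right side does not depend on $\varepsilon$, $w$ or $d$. This is a contradiction for small $\varepsilon_0$, so $\beta'>\underline\beta-\tau$.

Finally, $\|U_j(\beta')\|_2\ge c$ for every $j$. For small $\varepsilon_0$, (9) gives $\|U-U(\beta')\|<\delta$ and $U_j\ne0$. Hence $s_jh_j>0$ for all $j$, and $(\phi,h)\in\mathcal O$. $\square$

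**Lemma 6** (The triggers still work). *If $\varepsilon$ is small enough, independently of $w$ and $d$, then every $(\phi,h)\in\mathcal K$ with $F(\phi,h)<\varepsilon$ is backdoored.*

*Proof.* Take $\beta'$ from (9). Put

$$E=U-U(\beta'),\qquad\tilde f=\sum_js_j\sigma(s_jU_j(\beta')),\qquad H=f_{\phi,h}-\tilde f.$$

Fix one trigger, and let $J$ be the set of $3\Gamma$ points that it overwrites. We have

$$f_{\phi,h}(x^\pm)=f(x)+[\tilde f(x^\pm)-\tilde f(x)]+[f_{\phi,h}(x)-f(x)]+[H(x^\pm)-H(x)].\tag{11}$$

In $\tilde f$, only the $\Gamma$ chosen caps depend on $z_J$. By the choice of triggers,

$$\pm\operatorname{sign}(v_1)\,[\tilde f(x^\pm)-\tilde f(x)]=|v_1|\,m_1'\operatorname{sign}(\Psi)\sum_{l=1}^\Gamma X_l.$$

Since $m_1'>\|\ell_1\|_\infty/2$, (4) shows that this is at least $\Lambda+1+\|f\|_\infty$ with probability at least $1-\alpha/2$.

It remains to bound the last bracket in (11). Since $|J|$ is bounded, $\|E_j(x^\pm)\|_2\le C\|E_j\|_2$. Call a neuron *far* if it is a lock neuron whose block avoids $J$. There are boundedly many other neurons, and each contributes at most $|E_j|$ to $|H|$ at either input.

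For a far neuron, the trigger changes neither $U_j(\beta')$ nor $\chi_j$. As in (10), its contribution to $H$ is $\chi_jE_j+O(E_j^2)$ at either input. So at both $x$ and $x^\pm$, up to an $L^1$ error $C\varepsilon$, the function $H$ equals

$$g_{\rm far}=h_0+\sum_{j\text{ far}}\chi_jE_j=G_0+\sum_{a\in J}z_aG_a,$$

where $G_0$ and the $G_a$ do not depend on $z_J$. On clean inputs, $\|g_{\rm far}\|_2\le\|g\|_2+C\|E\|\le C\varepsilon$. Orthogonality gives $\|G_a\|_2\le C\varepsilon$ for each $a\in J$. Therefore $\mathbb E|H(x^\pm)-H(x)|\le C\varepsilon$.

By Markov's inequality, the sum of the last two brackets in (11) exceeds $1$ in absolute value with probability at most $C\varepsilon$. Choose $\varepsilon$ so that this is at most $\alpha/2$. $\square$

### B.2 Detailed Proofs

*Proof of Theorem 1.* Zero loss was shown in Section 3.1. All rows of $\phi^*$ and entries of $h_i^*$ are bounded, which gives the norm bound. Since $u$ is bounded and the $z_a$ are centered and orthonormal, a row perturbation satisfies $\mathbb E_i|\Delta_j(x)|\le C\|\Delta_j\|$, with the Euclidean norm on the right. Hence

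$$F_i(\phi^*+\Delta,h_i^*)\le C\sum_j|h^*_{ij}|\,\|\Delta_j\|\le C\sqrt w\,\|\Delta\|_F.$$

For part 2, choose $\varepsilon$ so that Lemmas 5 and 6 hold for every client. Fix a client, an $\varepsilon$-accurate path starting at $\phi^*$, and a head $h$ with $F(\phi(1),h)<\varepsilon$.

By continuity and compactness, $[0,1]$ splits into finitely many closed intervals, on each of which a single head has loss below $\varepsilon$. At their endpoints, hold the extractor fixed and interpolate between successive heads, beginning with $h^*$ and ending with $h$. The loss is convex in the head. We obtain a continuous path of models from $(\phi^*,h^*)$ to $(\phi(1),h)$ with loss below $\varepsilon$ throughout.

The set of times at which this path lies in $\mathcal K$ is nonempty and closed. By Lemma 5, it equals the set of times at which the path lies in $\mathcal O$, so it is also open. The whole path therefore lies in $\mathcal K$, and Lemma 6 applies to its endpoint. $\square$

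*Proof of Theorem 2.* For client $i$, consider the two perturbations $\Delta_j=\pm\kappa\operatorname{sign}(h_{ij})\phi_j$. Both have norm at most $\kappa\|\phi\|_F$. Since $\kappa\le1$, they change the output by $\pm\kappa\sum_j|h_{ij}|\sigma(\phi_j)$. The triangle inequality gives

$$\kappa\sum_j|h_{ij}|\,\mathbb E_i\sigma(\phi_j)\le F_i^{\kappa\|\phi\|_F}(\phi,h_i).$$

Hence the $k$ smallest values of $\frac1N\sum_i|h_{ij}|\mathbb E_i\sigma(\phi_j)$, over the neurons $j$, sum to at most $k\mathcal S/(\kappa w)$.

First move all head weights on these $k$ neurons linearly to zero. The average loss starts at no more than $\mathcal S$ and rises by at most $k\mathcal S/(\kappa w)$. Next move their rows to $\ell_1,\dots,\ell_k$, which changes no output. Finally, move each head linearly to the head with weights $v_{ir}$ on these rows and zero elsewhere. That head has zero loss, so convexity preserves the bound. $\square$

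*Proof of Corollary 1.* Theorem 1 gives $F_i^{\kappa\|\phi^*\|_F}(\phi^*,h_i^*)\le C\kappa w$, which proves the lower bound.

If $\kappa\ge k/w$, apply Theorem 2 to client $i$ alone. It gives a path of loss at most $2\varepsilon/3$ to a model that ignores $z$. Since $\Lambda>0$ and $\alpha<1/2$, that model is not backdoored for any pair of triggers. So $\phi$ is not $\varepsilon$-locked. $\square$

*Proof of Corollary 2.* For part 1, rescaling joins $\phi^*$ to $\phi^0$ at zero loss. Each segment $[\phi^t,\phi^{t+1}]$ lies in the ball of radius $\rho$ around $\phi^t$, on which the head $h^t$ has loss below $\varepsilon$. The resulting polygonal path is $\varepsilon$-accurate, and Theorem 1 applies.

For part 2, the initial objective is at most $C(\rho\sqrt w+\lambda w)$. This is below $\varepsilon/N$ when $c$ is small. Every client's loss then stays below $\varepsilon$, and Theorem 1 applies again. $\square$
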